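# A primal–dual interior point method can converge to a nondegenerate saddle point from an open set

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the primal–dual interior point method of Yamashita, Yabe and Harada, with their convexifying shift of the Hessian, avoids saddle points from almost every initial point. It does not. Suppose that the barrier parameter is reduced by a fixed factor and that the Armijo constant is at most 1/2. For all such parameter values and every $q\ge1$, we construct a polynomial problem, with one nonlinear equality and one scalar inequality, on which an open set of initial points converges to a saddle point of index $q$. The limit satisfies linear independence and strict complementarity. The behavior persists under all sufficiently small $C^2$ perturbations of the problem. Its cause is that the line search acts as a stabilizing feedback. An example in three variables is given.

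**Keywords** Nonlinear semidefinite programming · Primal–dual interior point method · Saddle point · Merit function · Maratos effect

**Mathematics Subject Classification** 90C22 · 90C26 · 90C51

## 1 Introduction

We study the nonlinear semidefinite programming (SDP) problem

$$\text{minimize } f(x),\ x\in\mathbf R^n,\qquad\text{subject to } g(x)=0,\ \ X(x)\succeq0, \tag{1}$$

where $g$ has $m$ components and $X(x)$ is a symmetric matrix of order $p$.

Yamashita, Yabe and Harada [12] proposed a primal–dual interior point method for (1). Its outer iteration (SDPIP) reduces the barrier parameter, and its inner iteration (SDPLS) takes Newton steps with a line search. They proved convergence to KKT points. For nonconvex problems they convexify the Hessian of the Lagrangian by adding a multiple of the identity [12, Remark 3]. The shifted step moves away from a saddle point along directions of negative curvature. One therefore expects that only a null set of initial points can lead to a saddle point.

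This expectation is correct for several other methods. Lee et al. [6] proved it for gradient descent and related methods with small fixed steps. Davis and Drusvyatskiy [3] treated proximal methods at saddle points with an active manifold, and Muşat and Boumal [9] treated gradient descent with a modified backtracking rule. For interior point methods, second order guarantees have been obtained through trust regions (Conn et al. [2]) or directions of negative curvature (Moguerza and Prieto [8]). Arahata, Okuno and Takeda [1] combined such directions with the merit function of [12], for nonlinear SDP without equality constraints.

The closest negative results rely on degeneracy. Gould and Toint [5] showed that barrier minimizers can converge to a point violating the strong second order necessary condition. Nouiehed, Lee and Razaviyayn [10] showed that projected gradient descent can converge to a saddle point with positive probability. Strict complementarity fails in both examples. The failure found by Wächter and Biegler [11] is of a different kind, since their iterates do not approach feasibility. We know of no example in which a convexified interior point method is attracted to a nondegenerate saddle point.

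We give such examples with $m=p=1$, for any geometric reduction of the barrier parameter and any Armijo constant in $(0,1/2]$ (Theorem 2). The index of the saddle point is arbitrary, and the same initial points work for all nearby problems. Hence neither random initialization nor a small random perturbation of the data gives an almost sure second order guarantee.

The mechanism is as follows. After one Newton step with barrier parameter $\mu$, the merit function varies only at order $\mu^2$. At that order its $l_1$ penalty term detects the curvature of the equality constraint, as in the Maratos effect [7]. The accepted step sizes then depend on the unstable coordinates, and a suitable constraint makes this dependence stabilizing. That switching among finitely many expanding maps can confine an orbit is an idea from quantized control [4].

Section 2 recalls the algorithm. Section 3 reduces its behavior near a saddle point to a simple limiting iteration. Section 4 estimates the step sizes of that iteration, and Sect. 5 proves the main theorem. Section 6 gives an explicit example, and Sect. 7 concludes.

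## 2 Optimality conditions and the algorithm

From now on $m=p=1$, so that all scalings in [12] give the same direction. For $w=(x,y,z)$, put

$$L(w)=f(x)-yg(x)-zX(x),\qquad r(w,\mu)=(\nabla_xL(w),\ g(x),\ zX(x)-\mu).$$

The point $w$ is *interior* if $X(x)>0$ and $z>0$.

We call $w$ a *nondegenerate saddle point of index* $q\ge1$ if the following hold:

- $r(w,0)=0$ and $z>0$;
- $\nabla g$ and $\nabla X$ are linearly independent;
- the restriction of $\nabla_x^2L$ to $\{\nabla g,\nabla X\}^\perp$ is nonsingular and has $q$ negative eigenvalues.

Such an $x$ is not a local minimizer of (1).

With $\Delta X=\nabla X^T\Delta x$, the Newton equations are

$$G\Delta x-\nabla g\,\Delta y-\nabla X\,\Delta z=-\nabla_xL,\qquad \nabla g^T\Delta x=-g,\qquad z\Delta X+X\Delta z=\mu-zX. \tag{2}$$

Here $G=\nabla_x^2L+\sigma I$. When $\nabla_x^2L$ has a negative eigenvalue, the procedure in [12, Remark 3] returns the least $\sigma\in\{2^l:l\in\mathbf Z\}$ for which $G$ is positive definite.

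The merit function and its first order change along the direction are

$$F=f-\mu\log X+\rho|g|+\nu\,(zX-\mu\log(zX)),$$

$$\Delta F_l=\nabla f^T\Delta x-\mu\frac{\Delta X}{X}-\rho|g|-\nu\frac{(zX-\mu)^2}{zX}.$$

We write $w(\alpha)=(x+\alpha\Delta x,\ y+\Delta y,\ z+\alpha\Delta z)$. The parameters are

$$\mu_0,M,\rho,\nu>0,\qquad \beta,\gamma,\theta\in(0,1),\qquad 0<\varepsilon_0\le 1/2. \tag{3}$$

**Algorithm SDPIP with SDPLS** [12]

**Step 0.** Take an interior point $w$ and set $\mu=\mu_0$.

**Step 1.** If $\|r(w,\mu)\|\le M\mu$, replace $\mu$ by $\theta\mu$ and repeat Step 1.

**Step 2.** Solve (2). Let $\bar\alpha\le1$ be the largest number such that $z+\bar\alpha\Delta z\ge(1-\gamma)z$ and, if the function $X$ is affine, $X+\bar\alpha\Delta X\ge(1-\gamma)X$.

**Step 3.** Let $\alpha$ be the first of $\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$ for which $w(\alpha)$ is interior and

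$$F(w(\alpha))-F(w)\le\varepsilon_0\alpha\,\Delta F_l. \tag{4}$$

**Step 4.** Replace $w$ by $w(\alpha)$ and go to Step 1. □

The steps taken with one value $\mu_k=\theta^k\mu_0$ form one call of SDPLS. We omit the final termination test of SDPIP, which only truncates the sequence.

## 3 Behavior near a saddle point

### 3.1 A family of problems

Let $x=(u,v,t)\in\mathbf R\times\mathbf R^q\times\mathbf R$. We consider

$$\begin{aligned}
f&=\zeta u-\frac38u^2+bu\sum_{i=1}^q v_i-\frac12\sum_{i=1}^q\frac{c_i}{1+c_i}v_i^2+u^4+\|v\|^4,\\
g&=t-Q(u,v),\qquad X=u+u^3.
\end{aligned} \tag{5}$$

Here $\zeta,b,c_i>0$, and $Q$ is a quadratic form with $Q(0,v)=Kv_1^2$ for some $K>0$. We assume that the least eigenvalue of $\nabla^2f(0)$ lies in $(-1,-1/2)$, and we put

$$\lambda=\frac{1-\theta}{\theta\zeta}.$$

The equality constraint merely defines the variable $t$, which appears nowhere else. The problem has a global minimizer because $f$ is coercive in $(u,v)$.

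The point $\bar w$ with $x=0$, $y=0$, $z=\zeta$ is a nondegenerate saddle point of index $q$. An *$\eta$-perturbation* is a triple of $C^2$ functions whose values and first two derivatives are within $\eta$ of those of (5) on the unit ball.

Throughout this section we consider an $\eta$-perturbation, with $\eta$ small and $0<\mu\le\eta^2$. Constants in $O(\cdot)$ may depend on (3), on (5) and on bounds in the hypotheses. They do not depend on $\eta$, $\mu$, $\alpha$ or the perturbation.

**Lemma 1** *There is a fixed open ball $\mathcal N$ about $\bar w$, on which $z>0$, with the following properties. The map $r(\cdot,0)$ is one-to-one on $\mathcal N$ with a uniformly Lipschitz inverse, and its image contains a fixed neighborhood of $0$. Its zero satisfies $w^*=\bar w+O(\eta)$ and is a nondegenerate saddle point of index $q$.*

*Proof* For (5), the derivative of $r(\cdot,0)$ at $\bar w$ sends $\Delta w$ to

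$$\Big(-\tfrac34\Delta u+b\sum_i\Delta v_i-\Delta z,\ \ \big(b\Delta u-\tfrac{c_i}{1+c_i}\Delta v_i\big)_i,\ \ -\Delta y,\ \ \Delta t,\ \ \zeta\Delta u\Big).$$

This linear map is nonsingular. A perturbation changes $r(\cdot,0)$ and its derivative by $O(\eta)$, so the inverse function theorem applies uniformly. The conditions on the multiplier, the gradients and the restricted Hessian persist by continuity. □

### 3.2 Newton steps

Write $\nabla_xL=(L_u,L_v,L_t)$. Let $w\in\mathcal N$ be interior, with $r(w,\mu)=O(\mu)$. Lemma 1 gives $w=\bar w+O(\eta)$, and hence $\sigma=1$.

The matrix of (2) is within $O(\eta)$ of its value for (5) at $\bar w$, which is nonsingular. It follows that $\Delta w=O(\mu)$ and that, up to errors $O(\eta\mu)$,

$$\zeta\Delta u=\mu-zX,\quad \Delta v_i=-(1+c_i)(L_{v_i}+b\Delta u),\quad \Delta t=-g,\quad \Delta y=L_t+\Delta t. \tag{6}$$

Since $X$ is not affine and $\Delta z/z=O(\mu)$, we have $\bar\alpha=1$. For $0<\alpha\le1$, Taylor's theorem and (2) give

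$$\begin{aligned}
\nabla_xL(w(\alpha))&=(1-\alpha)(\nabla_xL-\nabla g\,\Delta y)-\alpha\Delta x+O(\eta\mu),\\
g(x+\alpha\Delta x)&=(1-\alpha)g-\alpha^2Q(\Delta u,\Delta v)+O(\eta\mu^2),\\
(z+\alpha\Delta z)X(x+\alpha\Delta x)-\mu&=(1-\alpha)(zX-\mu)+O(\mu^2).
\end{aligned} \tag{7}$$

We say that $w\in\mathcal N$ is *in state* $(\tau,D,\Gamma)\in\mathbf R\times\mathbf R^q\times\mathbf R$ if

$$\nabla_xL=\lambda\mu\,(\tau,bD,0)+O(\eta\mu),\qquad g=-(b\lambda\mu)^2\Gamma+O(\eta\mu^2),\qquad zX=\mu+O(\mu^2). \tag{8}$$

The next lemma describes the first step after a reduction of $\mu$. We define $D(w,\mu)\in\mathbf R^q$ by

$$D_i(w,\mu)=(1+c_i)\Big(\frac{L_{v_i}(w)}{b\lambda\mu}-1\Big).$$

**Lemma 2** *Let $w\in\mathcal N$ satisfy $r(w,\mu)=O(\mu)$ and $|g|+|zX-\mu/\theta|=O(\eta\mu)$, and put $D=D(w,\mu)$. Then the unit step is accepted, and $w(1)$ is in state $(1,\,D,\,Q(1,bD)/b^2)$.*

*Proof* By (6), $\Delta x=-\lambda\mu(1,bD,0)+O(\eta\mu)$. Equations (7) then give the asserted state. In particular $w(1)$ is interior.

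Put $s=1/\theta$. We have $\nabla f^T\Delta x=(1-s)\mu+O(\eta\mu)$ and $\Delta X/X=\theta-1+O(\eta)$. Therefore, up to $O(\eta\mu)$,

$$F(w(1))-F(w)=-(1+\nu)\mu\,(s-1-\log s),\qquad \Delta F_l=-(1+\nu)\mu\,\frac{(s-1)^2}{s}.$$

Comparing derivatives shows that $s-1-\log s>(s-1)^2/(2s)$ for $s>1$. Since $\varepsilon_0\le1/2$, condition (4) holds. □

The later steps are governed by terms of order $\mu^2$.

**Lemma 3** *Let $w$ be in a bounded state $(\tau,D,\Gamma)$ with $\Gamma\ge0$, and let $0<\alpha\le1$. Then $w(\alpha)$ is interior and is in the state*

$$\tau'=(1-\alpha)\tau,\qquad D_i'=(1+c_i\alpha)D_i,\qquad \Gamma'=(1-\alpha)\Gamma+\alpha^2K(1+c_1)^2D_1^2. \tag{9}$$

*Moreover,*

$$F(w(\alpha))-F(w)-\varepsilon_0\alpha\Delta F_l=\rho(b\lambda\mu)^2\alpha\,\Phi(\alpha)+O(\eta\mu^2), \tag{10}$$

*where*

$$\Phi(\alpha)=\alpha K(1+c_1)^2D_1^2-(1-\varepsilon_0)\Gamma-\frac1\rho\sum_i(1+c_i)\Big(1-\varepsilon_0+\frac{\alpha c_i}2\Big)D_i^2.$$

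*Proof* By (6) and (8), the quantities $\Delta u$, $\Delta t$ and $\Delta y$ are $O(\eta\mu)$, while

$$\Delta v_i=-(1+c_i)b\lambda\mu D_i+O(\eta\mu).$$

Substitution in (7) gives (9) and shows that $w(\alpha)$ is interior.

To prove (10), keep $y$ and $z$ fixed and write

$$f-\mu\log X=L(\cdot,y,z)+yg+(zX-\mu\log X).$$

The last equation of (2) gives $\Delta X=O(\mu^2)$. Hence $zX=\mu+O(\mu^2)$ at both points, whether or not $z$ is updated.

On that range, $s-\mu\log s$ is within $O(\mu^3)$ of its minimum. Thus $zX-\mu\log X$ and the term of $F$ containing $\nu$ both change by $O(\mu^3)$. Their contributions to $\Delta F_l$ are also $O(\mu^3)$. The term $yg$ contributes $O(\eta\mu^2)$, since $y=O(\eta)$.

Up to $O(\eta\mu^2)$, the left side of (10) is therefore

$$(1-\varepsilon_0)\alpha\nabla_xL^T\Delta x+\frac{\alpha^2}2\Delta x^T\nabla_x^2L\,\Delta x+\rho(b\lambda\mu)^2(\Gamma'-\Gamma+\varepsilon_0\alpha\Gamma).$$

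Inserting the expression for $\Delta v$ gives (10). □

### 3.3 The limiting iteration

A *run* from $D\in\mathbf R^q$ starts with

$$(\tau_1,D^{(1)},\Gamma_1)=(1,\,D,\,Q(1,bD)/b^2).$$

At index $j$, let $\Phi_j$ be the function $\Phi$ of the current state, and put

$$R_j=\lambda^2\big(\tau_j^2+b^2\|D^{(j)}\|^2\big).$$

The run may stop if $R_j\le M^2$, and it may continue if $R_j\ge M^2$. It continues by applying (9) with any $\alpha_j\in\{1,\beta,\beta^2,\dots\}$ such that

$$\Phi_j(\alpha_j)\le0,\qquad\text{and either }\alpha_j=1\text{ or }\Phi_j(\alpha_j/\beta)\ge0. \tag{11}$$

Ties may thus be broken either way. A run that stops at index $N$ has the *output*

$$D_i^+=(1+c_i)\big(D_i^{(N)}/\theta-1\big). \tag{12}$$

A nonempty bounded open set $\mathcal D\subset\mathbf R^q$ is called a *trap* if the following hold.

- **(T1)** $D_1\neq0$ and $Q(1,bD)>0$ on the closure of $\mathcal D$.
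- **(T2)** There is $N_0$ such that every run from the closure stops at an index $N\le N_0$, with $D^+\in\mathcal D$ and $R_N+(1-\theta)^2>\theta^2M^2$.

**Theorem 1** *Suppose that problem (5) has a trap. For every sufficiently small $\mu_0$, there are $\epsilon>0$ and a nonempty open set $\mathcal O$ such that the following hold for every $\epsilon$-perturbation and every initial point in $\mathcal O$.*

1. *The initial point is interior, and at most $N_0$ steps are taken for each $\mu_k$.*
2. *All iterates generated with $\mu_k$ lie within $O(\mu_k)$ of the saddle point $w^*$.*
3. *The matrices $G$ are uniformly positive definite, and $|y+\Delta y|<\rho$ at every step.*

*Proof* For a constant $C_0>(M+1)/\theta$, let $\mathcal W(\mu)$ be the open set of points $w\in\mathcal N$ satisfying

$$M\mu<\|r(w,\mu)\|<C_0\mu,\qquad |g|+|zX-\mu/\theta|<\eta\mu,\qquad D(w,\mu)\in\mathcal D.$$

Its points are interior. By Lemma 1 we can prescribe $L_u=2M\mu$, $L_t=g=0$, $zX=\mu/\theta$ and a given value of $D(w,\mu)$ in $\mathcal D$. So $\mathcal W(\mu)$ is nonempty once $C_0$ is fixed large enough.

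We claim that, for small $\eta$ and all $\mu\le\eta^2$, SDPLS takes each point of $\mathcal W(\mu)$ into $\mathcal W(\theta\mu)$ in at most $N_0$ steps. Suppose not, and take a sequence of counterexamples with $\eta\to0$. We may assume that $D(w,\mu)$ converges to a point $D$ in the closure of $\mathcal D$. The test in Step 1 fails at $w$, so Lemma 2 describes the first step.

Suppose inductively that the next $j-1$ step sizes are constant along the sequence and form the beginning of a run from $D$. By Lemmas 2 and 3, the states of the $j$-th iterates converge to $(\tau_j,D^{(j)},\Gamma_j)$. Hence $\|r\|^2/\mu^2\to R_j$. After passing to a subsequence, one of two cases occurs.

*(i) The test in Step 1 always holds.* Then $R_j\le M^2$, and we let the run stop.

*(ii) The test always fails.* Then $R_j\ge M^2$. Condition (T1) and (9) give $\Gamma_j>0$, so $\Phi_j(0)<0$. By (10), some fixed power of $\beta$ eventually satisfies (4). The accepted step sizes thus take finitely many values, and we may assume that they equal one value $\alpha_j$. Passing to the limit in (10) gives (11).

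This constructs a run from $D$, which by (T2) stops at some $N\le N_0$. At the corresponding final iterates $w$, relation (8) gives

$$D(w,\theta\mu)\to D^+\in\mathcal D,\qquad |g|+|zX-\mu|=O(\mu^2),$$

$$\|r(w,\theta\mu)\|^2/\mu^2\to R_N+(1-\theta)^2\in(\theta^2M^2,\ \theta^2C_0^2).$$

Since $\mu\le\eta^2$, these points eventually lie in $\mathcal W(\theta\mu)$. This contradiction proves the claim.

Now fix a small $\eta$ and let $\mu_0\le\eta^2$. Choose a closed ball in the set $\mathcal W(\mu_0)$ of the unperturbed problem, and let $\mathcal O$ be its interior. The defining conditions are open, so for small $\epsilon\le\eta$ the ball lies in $\mathcal W(\mu_0)$ for every $\epsilon$-perturbation.

The claim now applies to all $\mu_k$ in turn. Every iterate has residual $O(\mu_k)$, so Lemma 1 gives the distance estimate. Finally, $G=\nabla^2f(0)+I+O(\eta)$, with $f$ as in (5), and $y+\Delta y=O(\eta)$. □

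*Remark 1* For any fixed sequence of step sizes, the map $D\mapsto D^+$ is affine, with eigenvalues

$$\theta^{-1}(1+c_i)\prod_j(1+c_i\alpha_j)>1.$$

It expands in every direction. A trap can exist only because the step sizes depend on $D$.

## 4 Step sizes chosen by the line search

To compensate for an arbitrary factor $1/\theta$, we need a finely adjustable amount of expansion. We obtain it from many short steps.

Let $h$ be a small power of $\beta$, and put

$$T=\frac{\log(1/h)}{4+\varepsilon_0},\qquad \delta=h^5.$$

In this section and in Lemma 5, asymptotic notation refers to $h\to0$. Constants depend only on $q$, $\beta$, $\theta$ and $\varepsilon_0$.

Let $\lfloor s\rfloor_\beta$ be the largest integer power of $\beta$ not exceeding $s$, and define

$$\psi(s)=\frac{\lfloor s\rfloor_\beta}{5s-(1-\varepsilon_0)\lfloor s\rfloor_\beta}\in(0,1/4],\qquad \Psi(Y)=\int_0^Y\psi(s)\,ds.$$

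**Lemma 4** *Let $h\le Y_1\le h/\beta$ and $\tau_1=1$. For $1\le j<N$, suppose that $\alpha_j$ is a power of $\beta$ and that*

$$\beta Y_j\le\alpha_j\le Y_j+\delta,\qquad e^T\tau_j\ge1-\delta, \tag{13}$$

$$Y_{j+1}=\frac{(1-\alpha_j)Y_j+(1-\varepsilon_0)\alpha_j^2}{(1+2\alpha_j)^2},\qquad \tau_{j+1}=(1-\alpha_j)\tau_j. \tag{14}$$

*Then the following hold for small $h$.*

(i) *The sequence $Y_j$ decreases, $N=O(h^{-7/2})$, and $e^T\tau_N\ge1-O(h)$.*

(ii) *If also $e^T\tau_N\le1$, then uniformly for $0<c\le2$,*

$$\sum_{j<N}\log(1+c\alpha_j)=cT-\frac{c(1+c)}2\big(\Psi(Y_1)+O(h^2)\big). \tag{15}$$

*Proof* (i) We argue by induction, assuming that $Y_1,\dots,Y_j\le h/\beta$.

Equation (14) gives $Y_{i+1}\ge(1-\alpha_i)^5Y_i$ for $i<j$. Hence, for $j<N$,

$$Y_j\ge h\tau_j^5\ge h^{9/4}/32,$$

and so $\delta\le Y_j^2$. By (13), $\beta Y_j\le\alpha_j\le Y_j(1+Y_j)$. Expanding (14), we obtain

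$$Y_j-Y_{j+1}=\alpha_j\big(5Y_j-(1-\varepsilon_0)\alpha_j\big)+O(Y_j^3). \tag{16}$$

Thus $Y_j-Y_{j+1}$ lies between two positive constant multiples of $Y_j^2$. This completes the induction and gives $\sum_{j<N}Y_j^2=O(h)$.

The lower bound on $Y_j$ now yields $N=O(h^{-7/2})$. The estimate of $\tau_N$ follows from (13) and $\alpha_{N-1}=O(h)$.

(ii) Put $S=\sum_{j<N}\alpha_j^2$. Then $S=O(h)$ and

$$-\log\tau_N=\sum_{j<N}\alpha_j+S/2+O(h^2).$$

In particular $\sum_j\alpha_j\ge T-O(h)$. By (16),

$$\log(Y_{j+1}/Y_j)\le-(4+\varepsilon_0)\alpha_j+O(Y_j^2).$$

Summation gives $Y_N=O(he^{-(4+\varepsilon_0)T})=O(h^2)$, and therefore $\alpha_{N-1}=O(h^2)$. Using (13) at $j=N-1$, we find $-\log\tau_N=T+O(h^2)$. Consequently

$$\sum_{j<N}\alpha_j=T-S/2+O(h^2). \tag{17}$$

It remains to evaluate $S$. Call $j$ *regular* if the interval $[Y_{j+1},Y_j+\delta]$ contains no power of $\beta$. For regular $j$, (13) implies that $\lfloor s\rfloor_\beta=\alpha_j$ on $[Y_{j+1},Y_j]$. Then (16) gives

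$$\Psi(Y_j)-\Psi(Y_{j+1})=\alpha_j^2+O(Y_j^3).$$

These errors sum to $O(h^2)$.

If $j$ is not regular, there is a power $s=O(h)$ of $\beta$ with $|Y_j-s|=O(s^2)$. Each decrement of $Y_j$ in this range is at least a constant times $s^2$, so each $s$ accounts for $O(1)$ indices. Each such index contributes $O(s^2)$ to both $S$ and $\Psi(Y_1)-\Psi(Y_N)$. Summing over the powers $s$ gives $O(h^2)$ again.

Since $\Psi(Y_N)=O(h^2)$, we conclude that $S=\Psi(Y_1)+O(h^2)$. Formula (15) follows from this, from (17), and from

$$\sum_j\log(1+c\alpha_j)=c\sum_j\alpha_j-\frac{c^2}2S+O(ch^2).\qquad\square$$

## 5 Convergence to a saddle point

Formula (15) shows that the single number $Y_1$ adjusts the expansion in all $q$ directions. We choose $Q$ so that $Y_1$ is a stabilizing function of $D$. The choice is an instance of pole assignment with one input.

**Lemma 5** *For every $q\ge1$ and all parameters (3), some problem of the form (5) has a trap.*

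*Proof* **Choice of the data.** Set

$$c_1=2,\qquad c_i=i/T\ \ (i\ge2),\qquad \lambda=Me^T,\qquad b=h^3,\qquad K=\frac1{\rho h^7}.$$

The value of $\lambda$ determines $\zeta$. The least eigenvalue of $\nabla^2f(0)$ tends to $-3/4$, so the assumption of Sect. 3.1 holds. Define

$$\bar Y=\frac h{\sqrt\beta},\qquad \kappa_i=\frac{c_i(1+c_i)}2,\qquad \Lambda_i=\frac{1+c_i}\theta\,e^{c_iT-\kappa_i\Psi(\bar Y)},\qquad \bar D_i=\frac{1+c_i}{\Lambda_i-1}.$$

Then $\Lambda_1\to\infty$ and $\Lambda_1=O(e^{2T})=o(h^{-1/2})$. For $i\ge2$ we have $\Lambda_i\to\ell_i:=e^i/\theta$. We introduce coordinates $\xi\in\mathbf R^q$ by

$$D_i=\bar D_i(1+\kappa_i\xi_i).$$

For $k\in\mathbf R^q$, consider the linear map $B$ given by

$$(B\xi)_1=k^T\xi,\qquad (B\xi)_i=\ell_i(\xi_i-\xi_1)\quad(i\ge2).$$

Put $\ell_1=0$. In the coordinates $(\xi_1,\xi_1-\xi_2,\dots,\xi_1-\xi_q)$, this map has the matrix $\operatorname{diag}(\ell_i)+\mathbf 1\tilde k^T$, where $\mathbf 1$ is the vector of ones and $\tilde k$ can be chosen freely. Its characteristic polynomial is

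$$\prod_i(s-\ell_i)\cdot\Big(1-\sum_i\frac{\tilde k_i}{s-\ell_i}\Big).$$

The $\ell_i$ are distinct, so by partial fractions we can make this polynomial equal to $s^q$. Fix such a $k$. Then $B$ is nilpotent, and the norm $|\xi|_*=\sum_{j=0}^{q-1}2^j\|B^j\xi\|$ satisfies $|B\xi|_*\le|\xi|_*/2$.

Put $\phi(\xi)=\xi_1-k^T\xi/\Lambda_1$, and define the quadratic form $Q$ by

$$Q(1,bD)=9Kb^2\bar D_1^2\left\{\xi_1^2+\frac1{1-\varepsilon_0}\Big(\bar Y+\frac{\phi(\xi)}{\psi(\bar Y)}\Big)\right\}. \tag{18}$$

Since $\kappa_1=3$, the right side is a quadratic polynomial in $v=bD$ with leading part $Kv_1^2$. Thus $Q(0,v)=Kv_1^2$, as required. Note that $\psi(\bar Y)$ does not depend on $h$.

We show that $\mathcal D=\{D:|\xi|_*<h^{3/2}\}$ is a trap for small $h$. Condition (T1) is immediate from (18).

**Runs satisfy Lemma 4.** Take a run from the closure of $\mathcal D$, and put

$$Y_j=\frac{(1-\varepsilon_0)\Gamma_j}{9K\big(D_1^{(j)}\big)^2}.$$

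Then (9) gives (14), and (18) gives

$$Y_1=\bar Y+\phi(\xi)/\psi(\bar Y)+O(h^{5/2}).$$

Hence $Y_1\in(h,h/\beta)$. On this interval $\psi'=O(1/h)$, so

$$\Psi(Y_1)=\Psi(\bar Y)+\phi(\xi)+O(h^2). \tag{19}$$

We verify (13) by induction on the indices $j$ at which the run continues. Lemma 4(i), applied to the preceding steps, gives $Y_j\le h/\beta$ and $e^T\tau_j\ge1/2$.

The ratios $D_i^{(j)}/D_1^{(j)}$ do not increase with $j$, because $c_i\le c_1$. They are therefore $O(\Lambda_1)$. For $\alpha\le1$ it follows that

$$\frac{\Phi_j(\alpha)}{9K\big(D_1^{(j)}\big)^2}=\alpha-Y_j-E,\qquad 0\le E=O(h^7\Lambda_1^2)=o(\delta).$$

Thus (11) implies $\alpha_j\le Y_j+\delta<1$, and then also $\alpha_j\ge\beta Y_j$.

Next, the inequality $1+c\alpha\le(1-\alpha)^{-c}$ gives

$$0<D_i^{(j)}\le D_i\tau_j^{-c_i}=O(\bar D_ie^{c_iT})=O(1).$$

Hence $R_j/M^2=e^{2T}\tau_j^2+o(\delta)$. Since $R_j\ge M^2$, the second part of (13) follows.

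By Lemma 4(i), the run stops at an index $N=O(h^{-7/2})$, and

$$R_N\ge M^2(1-O(h))>\theta^2M^2.$$

The stopping condition gives $e^T\tau_N\le1$, so Lemma 4(ii) applies as well.

**The output.** From (9), (15) and (19),

$$\frac{1+c_i}\theta D_i^{(N)}=\Lambda_i\bar D_i\Big(1+\kappa_i\big(\xi_i-\phi(\xi)+O(h^2)\big)\Big).$$

Since $\Lambda_i\bar D_i-(1+c_i)=\bar D_i$, the output (12) has coordinates

$$\xi_i^+=\Lambda_i\big(\xi_i-\phi(\xi)+O(h^2)\big).$$

For $i=1$, this equals $k^T\xi+O(\Lambda_1h^2)=k^T\xi+o(h^{3/2})$. For $i\ge2$, it equals $\ell_i(\xi_i-\xi_1)+o(h^{3/2})$. Therefore

$$|\xi^+|_*\le\tfrac12|\xi|_*+o(h^{3/2})<h^{3/2},$$

which proves (T2). □

We can now state the main result.

**Theorem 2** *Let $q\ge1$, and let any parameters satisfying (3) be given. There exist*

- *polynomials $f,g,X$ on $\mathbf R^{q+2}$ of degree at most four, for which (1) has a global minimizer,*
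- *a nonempty open set $\mathcal O$ of initial points $(x,y,z)$, and*
- *a number $\epsilon>0$*

*with the following property. Consider any $C^2$ problem whose functions and first two derivatives are within $\epsilon$ of those of $f,g,X$ on the unit ball. It has a nondegenerate saddle point $w^*$ of index $q$, and the algorithm of Sect. 2 converges to $w^*$ from every point of $\mathcal O$.*

*The number of inner steps for each $\mu_k$ is bounded, and the distance to $w^*$ is $O(\mu_k)$. The matrices $G$ are uniformly positive definite, and $|y+\Delta y|<\rho$ throughout.*

*Proof* Lemma 5 and Theorem 1 prove the statement for all sufficiently small $\mu_0$.

To reach the given $\mu_0$, multiply $f$, $g$, $z$ and $\mu$ by a large power of two, $2^l$. The residual, the Hessian of the Lagrangian, the shift $\sigma$, the direction $\Delta z$ and the differences of $F$ are all multiplied by $2^l$. The directions $\Delta x$ and $\Delta y$, and all decisions of the algorithm, are unchanged. The scaled problem with parameter $\mu_0$ therefore reproduces the iteration for the original problem with parameter $2^{-l}\mu_0$. □

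Since $n=q+2$, the restricted Hessian at $w^*$ is negative definite. The limit is thus a strict local *maximizer* of $f$ on the manifold $\{g=0,\ X=0\}$.

*Remark 2* The cubic term of $X$ serves only to give $\bar\alpha=1$. If $\gamma>1-\theta$, the simple bound $u\ge0$ may be used instead, because $\Delta X/X=\theta-1+O(\eta)$ in Lemma 2 and $\Delta X/X=O(\mu)$ in Lemma 3. The proof also covers the variant $y\leftarrow y+\alpha\Delta y$ mentioned in [12], which only removes the term containing $\Delta y$ from (7).

*Remark 3* Since $p=1<n$, the derivatives $\partial X/\partial x_i$ are not linearly independent, as assumption (A3) of [12] requires. That requirement is used there to make the Newton matrix uniformly positive definite. Here $G$ already has this property.

## 6 An explicit example

The construction in Lemma 5 uses very large constants and many inner steps. For a milder reduction of $\mu$, neither is needed. Take

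$$\theta=\tfrac34,\qquad \beta=\tfrac12,\qquad \varepsilon_0=M=\tfrac1{10},\qquad \rho=1,$$

with $\nu$ and $\gamma$ arbitrary. Consider the problem

$$\begin{aligned}
&\text{minimize}&&2u-\tfrac38u^2+\tfrac18uv-\tfrac1{16}v^2+u^4+v^4,\\
&\text{subject to}&&t-10v^2-\tfrac17u^2=0,\qquad u+u^3\ge0.
\end{aligned}$$

This is (5) with $q=1$, $c_1=1/7$, $b=1/8$, $K=10$ and $\lambda=1/6$. The least eigenvalue of $\nabla^2f(0)$ is $-(7+\sqrt{29})/16$, which lies in $(-1,-1/2)$.

Let $1.56\le D\le1.79$. Since $R_1>1/36>M^2$, the run continues at $j=1$. We have $\Gamma_1=10D^2+64/7$, and hence

$$49\,\Phi_1(\alpha)=(636\alpha-491.4)D^2-403.2.$$

So $\alpha_1=1$ if $D<D^\dagger$, and $\alpha_1=1/2$ if $D>D^\dagger$, where

$$D^\dagger=\sqrt{672/241}\in(1.66,\,1.67).$$

At $D=D^\dagger$ either value is allowed. In all cases

$$R_2\le\frac1{36}\Big(\frac14+\frac{1.79^2}{49}\Big)<0.009<M^2,$$

so the run stops at $N=2$. Table 1 lists the outputs.

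**Table 1** The two branches of the limiting iteration

| $\alpha_1$ | $D$ lies in | $D^+$ | $D^+$ lies in |
|---|---|---|---|
| $1$ | $[1.56,\,1.67]$ | $\frac{256}{147}D-\frac87$ | $[1.573,\,1.766]$ |
| $1/2$ | $[1.66,\,1.79]$ | $\frac{80}{49}D-\frac87$ | $[1.567,\,1.780]$ |

Since also $(1-\theta)^2>\theta^2M^2$, the interval $(1.56,1.79)$ is a trap. By Theorem 1, for every sufficiently small $\mu_0$ an open set of initial points converges to the saddle point at the origin, with two Newton steps per barrier parameter.

Each branch is expanding. The interval is preserved because the line search halves the second step exactly when the unstable coordinate is too large.

## 7 Concluding remarks

We have shown that the method of [12], with the shifted Hessian, a geometric barrier update and $\varepsilon_0\le1/2$, can converge to a nondegenerate saddle point of any index. This happens on a set that is open jointly in the problem and the initial point. An almost sure second order guarantee for general problems (1) therefore requires a change in the algorithm, such as the use of negative curvature in [1, 8].

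We make no claim about the size of the attracting set or about how often it is met in practice. Our construction needs a nonlinear equality constraint, although that constraint only defines an otherwise unused variable. It remains open whether a stable example exists without equality constraints, or when the line search includes a second order correction.
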